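# A viscosity projection method with optimal linear rate for class $\mathfrak T$ mappings under a curvature condition

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $T$ be a class $\mathfrak T$ mapping on a Hilbert space with $F=\mathrm{Fix}(T)\ne\emptyset$, let $f$ be a contraction, and let $x^*=P_Ff(x^*)$. We construct a viscosity projection method that converges strongly to $x^*$ whenever $I-T$ is demiclosed at $0$. Suppose that, near $x^*$, the set $F$ has curvature at most $L$ in all but $k$ directions, and that either $F$ has an interior point or $T$ has a Hölder error bound with known exponent. With suitable parameters, the method then reaches accuracy $\varepsilon$ after at most
$$C\big(k+\sqrt{k\kappa}\big)\log(1/\varepsilon)+O(1)$$
evaluations of $T$, where $\kappa=L\|x^*-f(x^*)\|$. The constant $C$ depends only on the contraction constant and the Hölder exponent. In infinite dimensions no deterministic method improves the order $k+\sqrt{k\kappa}$. We deduce results for quasi-nonexpansive mappings and for nonsmooth convex minimization. Only evaluations are counted; each step also solves a finite-dimensional convex program.

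Key Words: Class $\mathfrak T$ mappings, Viscosity projection method, Inscribed ellipsoid, Linear convergence, Oracle complexity.

2020 Mathematics Subject Classification: Primary 47J26; Secondary 47H09, 90C25, 90C60.

## 1 Introduction and preliminaries

Throughout, $H$ is a real Hilbert space with closed unit ball $\mathbb B$, and $P_C$ is the metric projection onto a closed convex set $C$. For $x,y\in H$ put
$$H(x,y)=\{z\in H:\langle z-y,x-y\rangle\le0\}.$$
Following Bauschke and Combettes [3], a mapping $T:H\to H$ belongs to the class $\mathfrak T$ if $\mathrm{Fix}(T)\subset H(x,Tx)$ for every $x$. Resolvents and subgradient projections are examples. The set $F=\mathrm{Fix}(T)$ is closed and convex, and we always assume that it is nonempty. Given a contraction $f$ with constant $\rho\in[0,1)$, we seek the unique solution of
$$x^*\in F,\qquad\langle x^*-f(x^*),y-x^*\rangle\ge0\quad\forall y\in F.\tag{1}$$

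Let $S=(1-w)I+wT$ with $w\in(0,1)$. The viscosity method
$$x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)Sx_n\tag{2}$$
goes back to Halpern [8] and Moudafi [14], and Maingé [13] treated it for quasi-nonexpansive mappings. Dong and He [6] proposed to use the half-space that each evaluation of $T$ supplies:
$$x_{n+1}=\alpha_nP_{H(x_n,Sx_n)}f(x_n)+(1-\alpha_n)Sx_n.\tag{3}$$
They proved strong convergence, showed that a single step of (3) is never worse than a step of (2) from the same point, and asked whether (3) is faster overall.

This paper addresses the broader question behind theirs: *how fast can (1) be solved if the half-spaces are used in the best possible way?*

For Halpern's iteration in $\mathbb R^d$, Barros et al. [2] obtained the error $O(n^{-\tau/(4-2\tau)})$ under an error bound with exponent $\tau$. Section 4 shows that both (2) and (3) can fail to converge linearly for every choice of $\{\alpha_n\}\subset(0,1)$. Classical cutting-plane methods [15, 18] converge linearly, but their rate deteriorates with the dimension. Gladin [7] replaces this dimension by that of the subspace discovered by the oracle, which can still be infinite for a single curved constraint. Liu and Grimmer [12] obtain dimension-free accelerated linear rates under smoothness and strong convexity, using an interior point, the gauge and exact normals of each constraint set. We shall use the values of $T$ only.

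We study the iteration
$$x_{n+1}=\alpha_nP_{C_n}f(x_n)+(1-\alpha_n)Sx_n.\tag{4}$$
At step $n$, the mapping $T$ is evaluated at $x_n$ and at one auxiliary point. The set $C_n$ is the intersection of all half-spaces $H(z,Tz)$ found so far, as in the shrinking projection method [17]. The speed comes from the choice of the auxiliary points, and it is governed by the following property of $F$.

**Definition 1.1.** Let $k\ge1$. A *$k$-disc* with centre $y$ and radius $r>0$ is a set $y+r(\mathbb B\cap V^\perp)$, where $V$ is a subspace with $\dim V\le k$. We say that $F$ has *curvature at most $L$ in codimension $k$ near $x^*$* if there is $r>0$ such that, for all $y\in F\cap(x^*+r\mathbb B)$ and $0<\sigma\le r$, the set $F$ contains a $k$-disc of radius $2\sigma$ whose centre is within $L\sigma^2$ of $y$.

A system of $k$ convex inequalities with Lipschitz gradients and a Slater point has this property, without any linear independence or strict complementarity (Theorem 3.1). With $\kappa=L\|x^*-f(x^*)\|$, Theorems 2.2 and 2.3 show that the optimal cost of one digit of accuracy is of order $k+\sqrt{k\kappa}$. The upper bound requires an interior point or an error bound, and the lower bound concerns deterministic methods.

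The auxiliary points are centres of inscribed ellipsoids, an idea due to Tarasov, Khachiyan and Erlikh [18]. Volume is not available in $H$, so we use the relative entropy of Gaussian measures, as in the classifier of Crammer, Mohri and Pereira [4]. We combine this with an inertial term, as in [1]. Balancing an inner method against an accelerated outer one is familiar from finite-sum optimization [10]. The main work here is to show that an outer step costs $O(k)$ cuts on average, with no logarithmic factor.

We now set up the tools. Let $\mathcal Q$ be the set of invertible positive self-adjoint operators $Q$ such that $Q-I$ has finite rank. For $u,z\in H$, $Q\in\mathcal Q$ and $\sigma>0$, put
$$G(Q)=\tfrac12\big(\operatorname{tr}(Q-I)-\log\det Q\big)\ge0,\qquad\Psi_{u,\sigma}(z,Q)=\frac{\|z-u\|^2}{2\sigma^2}+G(Q).$$
Let $K=\{y:\langle a_i,y\rangle\le c_i\ \forall i\}$ be defined by finitely many $a_i\ne0$ and have nonempty interior. A pair $(z,Q)$ is *$\sigma$-admissible* if $z+\sigma Q^{1/2}\mathbb B\subset K$, that is, if
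$$\langle a_i,z\rangle+\sigma\langle Qa_i,a_i\rangle^{1/2}\le c_i\quad\forall i.$$

**Lemma 1.1.** *The function $\Psi_{u,\sigma}$ has a unique $\sigma$-admissible minimizer $(z,Q)$, called the $\sigma$-projection of $u$ onto $K$. Moreover, $d:=\operatorname{tr}(I-Q)\ge0$, and the following hold.*

*(i) $\langle u-z,y-z\rangle\le\sigma^2d$ for all $y\in K$.*

*(ii) If $K$ contains a $k$-disc with centre $y$ and radius $r\ge2\sigma$, then*
$$d\le2k+\frac{2\|u-z\|\,\|y-z\|}{\sigma r}.$$

*(iii) If $(y,R)$ is $\sigma$-admissible and $\langle a,y\rangle+\sigma\langle Ra,a\rangle^{1/2}\le\langle a,z\rangle$ for some $a\ne0$, then*
$$\Psi_{u,\sigma}(y,R)\ge\Psi_{u,\sigma}(z,Q)+\tfrac1{20}.$$

*(iv) If $u'\in H$, $\sigma'=\theta\sigma$ with $0<\theta\le1$, and $(y,R)$ is $\sigma'$-admissible, then*
$$\Psi_{u',\sigma'}(y,R)\ge\Psi_{u',\sigma'}(z,Q)-(\theta^{-2}-1)d-\frac{\|u'-u\|^2}{2\sigma'^2}.$$

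*Proof.* Let $X=\operatorname{span}\{a_i\}$. First minimize over admissible pairs with $z\in u+X$ and $Q=I$ on $X^\perp$. This finite-dimensional problem is feasible and has compact sublevel sets, so a minimizer $(z,Q)$ exists. Every constraint has negative derivative in the direction $(0,-Q|_X)$, so Lagrange multipliers exist.

Put $B=Q^{1/2}$, $q_i=\|Ba_i\|$ and $e_i=Ba_i/q_i$. After rescaling the multipliers, the optimality conditions read
$$u-z=\sigma\sum_i\lambda_i\frac{a_i}{q_i},\qquad I-Q=\sum_i\lambda_i\,e_i\otimes e_i,\qquad\lambda_i\ge0.\tag{5}$$
Here and below, $i$ runs over the active constraints, for which $c_i=\langle a_i,z\rangle+\sigma q_i$. In particular, $Q\le I$ and $d=\sum_i\lambda_i$.

For an arbitrary pair $(y,R)\in H\times\mathcal Q$, write
$$\Lambda=(B^{-1}RB^{-1})^{1/2}=I+E,\qquad\xi=B^{-1}(y-z)/\sigma.$$
Then $\langle Ra_i,a_i\rangle^{1/2}=q_i\|\Lambda e_i\|$ and
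$$G(R)-G(Q)=\operatorname{tr}(QE)+\tfrac12\operatorname{tr}(QE^2)-\log\det(I+E).\tag{6}$$
If $(y,R)$ is $\sigma$-admissible, then $\langle e_i,\xi\rangle+\|\Lambda e_i\|\le1$, and hence
$$\zeta_i:=-\langle e_i,\xi\rangle-\langle Ee_i,e_i\rangle\ge0.$$
By (5) and (6), the difference $\Delta=\Psi_{u,\sigma}(y,R)-\Psi_{u,\sigma}(z,Q)$ equals
$$\Delta=\tfrac12\langle Q\xi,\xi\rangle+\sum_i\lambda_i\zeta_i+\tfrac12\operatorname{tr}(QE^2)+\big[\operatorname{tr}E-\log\det(I+E)\big].\tag{7}$$
All four terms are nonnegative, and $\Delta=0$ forces $\xi=0$ and $E=0$. Thus $(z,Q)$ is the unique minimizer among all admissible pairs.

(i) Multiply $\langle a_i,y-z\rangle\le\sigma q_i$ by $\sigma\lambda_i/q_i$ and sum.

(ii) Let the disc be $y+r(\mathbb B\cap V^\perp)$, so that
$$\langle a_i,y-z\rangle+r\|P_{V^\perp}a_i\|\le\sigma q_i.$$
The subspace $Y=B^{-1}(V^\perp)$ has codimension at most $k$, and $B$ maps its unit ball into that of $V^\perp$. Hence
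$$\|P_{V^\perp}a_i\|/q_i\ge\|P_Ye_i\|\ge\|P_Ye_i\|^2.$$
By (5), $\sum_i\lambda_i\|P_Ye_i\|^2=d-\operatorname{tr}(P_{Y^\perp}(I-Q))\ge d-k$. Summing as in (i) gives
$$\langle u-z,y-z\rangle+r\sigma(d-k)\le\sigma^2d.$$
Since $r-\sigma\ge r/2$, the claim follows.

(iii) Suppose $\Delta\le1/20$. By (7), each eigenvalue $s$ of $E$ satisfies $s-\log(1+s)\le1/20$. Therefore $s\le1/2$ and $s-\log(1+s)\ge s^2/3$. The Hilbert–Schmidt norm of $E$ thus satisfies $\|E\|_2\le\sqrt{3\Delta}\le0.39$.

For $e=Ba/\|Ba\|$, the hypothesis says $\langle e,\xi\rangle+\|\Lambda e\|\le0$, so $\|\xi\|\ge0.61$. On the other hand, (5) gives $\sum_i\lambda_i\langle e_i,\xi\rangle^2\le\|\xi\|^2$ and $\sum_i\lambda_i\|Ee_i\|^2\le\|E\|_2^2$. By (5), (7) and the Cauchy–Schwarz inequality,
$$\|\xi\|^2=\langle Q\xi,\xi\rangle-\sum_i\lambda_i\langle e_i,\xi\rangle\big(\zeta_i+\langle Ee_i,e_i\rangle\big)\le2\Delta+\|\xi\|\big(\Delta+\|E\|_2\big).$$
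Hence $\|\xi\|\le0.1/0.61+0.44<0.61$, a contradiction.

(iv) Put $s=\sum_i\lambda_i\langle\Lambda e_i,e_i\rangle\ge0$. Summing the constraints as in (i) gives $\langle u-z,y-z\rangle\le\sigma^2(d-\theta s)$. By (6), $G(R)-G(Q)\ge-\operatorname{tr}((I-Q)E)=d-s$. Also,
$$\|y-u'\|^2-\|z-u'\|^2\ge-\|u'-u\|^2-2\langle u-z,y-z\rangle.$$
Combine these three inequalities and use $s/\theta\ge s$. ∎

## 2 Main results

We first analyse the auxiliary points. With a view to Section 3, we allow $f$ to be merely nonexpansive. The hypotheses are as follows.

**(A1)** $f$ is nonexpansive, $x^*$ solves (1), and for some $\mu\in(0,1]$,
$$\langle y-f(y),y-x^*\rangle\ge\mu\|y-x^*\|^2\quad\text{for all }y\in F\text{ near }x^*.$$
For a contraction this holds with $\mu=1-\rho$.

**(A2)** $F$ has curvature at most $L$ in codimension $k$ near $x^*$, and $\kappa\ge L\|x^*-f(x^*)\|$.

**(A3)** One of the following two conditions holds.

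- (S) $F$ has nonempty interior. In this case put $p=1$ and $\delta(\sigma)=0$.
- (E) There is $\tau\in(0,1]$ such that on each bounded set $\operatorname{dist}(x,F)\le M\|x-Tx\|^\tau$ for some $M$. In this case put $p=3/\tau$ and $\delta(\sigma)=\sigma^p$.

**Procedure P.** Choose $x_0\in H$ and $\gamma\in(0,1]$, and set
$$\beta=1-\gamma,\qquad t=\gamma^2/16,\qquad h=\mu\gamma/144.$$
A *run* starts with a radius $\sigma_0$, the anchor $u_0=x_0$ and an empty list of points. Its stage $j=0,1,\dots$ uses $\sigma_j=\sigma_0(1-h)^{j/2}$ and proceeds as follows.

1. Let $K$ be the set of all $y$ such that $\langle y-Tz',z'-Tz'\rangle\le\delta(\sigma_j)\|z'-Tz'\|$ for every listed $z'$. Compute the $\sigma_j$-projection $(z,Q)$ of $u_j$ onto $K$, and evaluate $Tz$.
2. If $\|z-Tz\|>\delta(\sigma_j)$, *reject* $z$: add it to the list and return to step 1.
3. Otherwise put $(z_j,Q_j,K_j)=(z,Q,K)$, keep the list, and pass to stage $j+1$ with
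$$u_{j+1}=tf(z_j)+(1-t)z_j+\beta(z_j-z_{j-1}),\qquad z_{-1}:=z_0.\tag{8}$$

The first run has $\sigma_0=1/2$. A run is abandoned if some stage $j$ makes more than $\sigma_j^{-3}$ rejections or produces $\|z_j-x_0\|>1/\sigma_0$. A new run then starts with $\sigma_0$ halved.

Every $K$ in stage $j$ contains $F+\delta(\sigma_j)\mathbb B$, so it has nonempty interior under (A3). By Lemma 1.1 (iii), each rejection raises the minimum of $\Psi_{u_j,\sigma_j}$ by at least $1/20$.

Until the end of the proof of Theorem 2.1 we assume (A1)–(A3) and translate so that $x^*=0$. Put $g=f(0)$. Then $\langle g,y\rangle\le0$ on $F$.

**Lemma 2.1.** *Suppose $F$ contains a $k$-disc of radius $2\sigma_j$ whose centre $y$ lies in a fixed bounded set. Then there is $y'$ with $\|y'-y\|\le M\sigma_j^2$ such that, throughout stage $j$,*
$$\min\Psi_{u_j,\sigma_j}\le\frac{\|y'-u_j\|^2}{2\sigma_j^2}+kp\log\frac1{\sigma_j}+M.$$
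*The constant $M$ does not depend on $j$ or on the run.*

*Proof.* Let $V$ be the subspace defining the disc. For $0<\chi\le1$, the operator $R=\chi^2P_V+P_{V^\perp}$ satisfies $G(R)\le k\log(1/\chi)$. In case (E), take $y'=y$ and $\chi=\sigma_j^{p-1}$. In case (S), fix a ball $y_1+r_1\mathbb B\subset F$ with $r_1\le1$, and take $y'=(1-\sigma_j^2)y+\sigma_j^2y_1$ and $\chi=r_1\sigma_j$. In both cases $y'+\sigma_jR^{1/2}\mathbb B\subset F+\delta(\sigma_j)\mathbb B$, so $(y',R)$ is admissible. ∎

Within a run we use the notation
$$\begin{aligned}
&d_j=\operatorname{tr}(I-Q_j),&&\epsilon_j=\sigma_j^2d_j,&&\eta_j=\operatorname{dist}(z_j,F),\\
&\nu_j=u_j-z_j,&&m_j=\nu_j-tg,&&v_j=z_j-z_{j-1},\\
&s_j=t(z_j-f(z_j)+g),&&\pi_j=\langle s_j,z_j\rangle,&&\varphi_j=-t\langle g,z_j\rangle.
\end{aligned}$$
Nonexpansiveness of $f$ gives $\|s_j\|^2\le2t\pi_j$, and (1) gives $\varphi_j\ge-t\|g\|\eta_j$. Formula (8) becomes
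$$b_{j+1}:=\beta v_j-v_{j+1}=s_j+m_{j+1}.$$
Define an energy $W_j$ and a dissipation $D_{j+1}\ge0$ by
$$W_j=\tfrac12\|\gamma z_j+\beta v_j\|^2+\tfrac12\|\beta v_j\|^2+2\varphi_j,$$
$$D_{j+1}=\gamma\big(|\varphi_j|+\pi_j+\|v_{j+1}\|^2\big)+\|b_{j+1}\|^2.$$
Directly from these definitions,
$$W_j\ge\tfrac{\gamma^2}4\|z_j\|^2+2\varphi_j,\qquad\|m_{j+1}\|^2\le2D_{j+1}.\tag{9}$$

**Lemma 2.2.** *Whenever stage $j+1$ is completed,*
$$W_{j+1}+\tfrac14D_{j+1}\le W_j+2\epsilon_{j+1}+\big(2\|\nu_{j+1}\|+\|g\|\big)\eta_j.\tag{10}$$

*Proof.* Put $\epsilon'=\epsilon_{j+1}+\|\nu_{j+1}\|\eta_j$. Lemma 1.1 (i), applied with $y=0$ and with $y=P_Fz_j$, gives
$$\langle m_{j+1},z_{j+1}\rangle\ge\varphi_{j+1}-\epsilon',\qquad\langle m_{j+1},v_{j+1}\rangle\ge\varphi_{j+1}-\varphi_j-\epsilon'.\tag{11}$$
Let $\omega_j=\gamma z_j+\beta v_j$. Then $\omega_{j+1}=\omega_j-b_{j+1}=\gamma z_j+v_{j+1}$. By (11),
$$\begin{aligned}
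\tfrac12\|\omega_j\|^2-\tfrac12\|\omega_{j+1}\|^2-\tfrac12\|b_{j+1}\|^2&=\langle s_j+m_{j+1},\omega_{j+1}\rangle\\
&\ge\gamma\pi_j+\langle s_j,v_{j+1}\rangle+\varphi_{j+1}-\beta\varphi_j-\epsilon'.
\end{aligned}$$
Since $1-\beta^2\ge\gamma$, we also have
$$\begin{aligned}
\tfrac12\|\beta v_j\|^2-\tfrac12\|\beta v_{j+1}\|^2-\tfrac\gamma2\|v_{j+1}\|^2&\ge\langle b_{j+1},v_{j+1}\rangle\\
&\ge\langle s_j,v_{j+1}\rangle+\varphi_{j+1}-\varphi_j-\epsilon'.
\end{aligned}$$
Add these inequalities. Then (10) follows from
$$2|\langle s_j,v_{j+1}\rangle|\le\tfrac\gamma4\|v_{j+1}\|^2+\tfrac4\gamma\|s_j\|^2\le\tfrac\gamma4\|v_{j+1}\|^2+\tfrac\gamma2\pi_j$$
and $\gamma\varphi_j\ge\gamma|\varphi_j|-\|g\|\eta_j$. ∎

**Lemma 2.3.** *Only finitely many runs are abandoned. In the last run, $z_j\to0$, $\eta_j=O(\sigma_j^3)$, and for all large $j$,*
$$d_j\le\bar d:=3k+t\kappa.$$

*Proof.* Fix a $k$-disc in $F$, of radius $r_0$, and consider runs with $2\sigma_0\le r_0$. The constants $M_i$ below do not depend on $\sigma_0$ or $j$.

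Suppose $\|u_j\|\le M_1$. By Lemma 2.1, all minima in stage $j$ lie in $[0,M_2\sigma_j^{-2}]$. Hence the stage makes at most $20M_2\sigma_j^{-2}$ rejections, and $\|\nu_j\|^2\le2M_2$. Lemma 1.1 (ii) and (A3) then give
$$\epsilon_j\le M_3\sigma_j,\qquad\eta_j\le M_3\sigma_j^3.\tag{12}$$

For $j=0$ this bounds $z_0$, so $W_0\le M_0$. Suppose $W_i\le M_0+1$ for all $i\le j$. By (9) and (8), the points $z_i$ and $u_{i+1}$ with $i\le j$ are bounded independently of $\sigma_0$ and $j$. Summing (10) and using (12), we obtain
$$W_{j+1}\le M_0+M_4\sum_{i\ge0}\sigma_i\le M_0+1$$
if $\sigma_0$ is small. By induction the bounds hold for all $j$. For small $\sigma_0$, neither rule for abandoning the run can therefore apply.

The last run has infinitely many stages, and it is bounded by the second rule. So (12) holds in it for large $j$, with suitable constants. Since $W_j$ is bounded below, (10) gives $\sum_jD_j<\infty$. Consequently $\nu_j\to tg$ and
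$$t\langle z_j-f(z_j),z_j\rangle=\varphi_j+\pi_j\to0.$$

Suppose the inequality in (A1) holds on $F\cap r\mathbb B$. Monotonicity of $I-f$ along the segment $[0,y]$ gives
$$\langle y-f(y),y\rangle\ge\mu\|y\|\min\{r,\|y\|\}\quad\forall y\in F.$$
The left side is Lipschitz on bounded sets, and $\eta_j\to0$. Hence $z_j\to0$.

For large $j$ we may now apply (A2) at $P_Fz_j$. Lemma 1.1 (ii) yields
$$d_j\le2k+\|\nu_j\|\big(L+\eta_j/\sigma_j^2\big)\le2k+t\kappa+o(1).\qquad∎$$

From now on, indices refer to the last run. Constants in $O(\cdot)$ may depend on the problem and the parameters, but not on the indices.

**Theorem 2.1.** *Assume (A1)–(A3), and put*
$$\Gamma=\frac{k+\gamma^2\kappa}{\mu\gamma}+pk.$$
*Let $N_J$ be the total number of evaluations of $T$ made by Procedure P up to the end of stage $J$ of its last run. Then, with an absolute constant $C$,*
$$\|z_J-x^*\|=O(\sigma_J),\qquad N_J\le C\,\Gamma\log\frac1{\sigma_J}+O(1).$$

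*Proof.* We divide the proof into three steps.

*Step 1: decay of the energy.* By (A1) and Lemma 2.3,
$$|\varphi_j|+\pi_j\ge t\mu\|z_j\|^2-O(\sigma_j^3).$$
Since $\beta v_j=v_{j+1}+b_{j+1}$, it follows that
$$W_j\le\gamma^2\|z_j\|^2+3\|v_{j+1}\|^2+3\|b_{j+1}\|^2+2|\varphi_j|\le\frac{18}{\mu\gamma}D_{j+1}+O(\sigma_j^3).$$
In other words, $hW_j\le D_{j+1}/8+O(\sigma_j^3)$. Inserting this in (10) gives $W_{j+1}\le(1-2h)W_j+O(\sigma_j^2)$. As $\sigma_{j+1}^2=(1-h)\sigma_j^2$ and $W_j\ge-O(\sigma_j^3)$, we get $W_j=O(\sigma_j^2)$. By (9) and (10),
$$\|z_j\|=O(\sigma_j),\qquad\varphi_j=O(\sigma_j^2),\qquad\|m_j\|=O(\sigma_j).\tag{13}$$
The same bound on $hW_j$ also gives, for large $j$,
$$\frac{W_{j+1}}{\sigma_{j+1}^2}+\frac{D_{j+1}}{8\sigma_{j+1}^2}\le\frac{W_j}{\sigma_j^2}+2\bar d+O(\sigma_j).$$
Therefore
$$\sum_{j=1}^J\frac{D_j}{\sigma_j^2}\le16\bar dJ+O(1).\tag{14}$$

*Step 2: the cost of one stage.* Let $j$ be large, and let $r_j$ be the number of rejections in stage $j$. The first polyhedron of this stage lies in $K_{j-1}$, so Lemma 1.1 (iv) bounds the first minimum from below. The last minimum is $\Psi_{u_j,\sigma_j}(z_j,Q_j)$. Moreover,
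$$\|z_j-u_j\|^2-\|z_{j-1}-u_j\|^2+\|u_j-u_{j-1}\|^2=\|m_j-m_{j-1}\|^2-2\langle\nu_{j-1},v_j\rangle.$$
Since $(1-h)^{-1}-1\le1$, we obtain
$$\frac{r_j}{20}\le G(Q_j)-G(Q_{j-1})+\bar d+\frac{\frac12\|m_j-m_{j-1}\|^2-\langle\nu_{j-1},v_j\rangle}{\sigma_j^2}.\tag{15}$$

By (9), $\frac12\|m_j-m_{j-1}\|^2\le2(D_j+D_{j-1})$. To treat the inner product, put $Y_j=\varphi_j-\beta\varphi_{j-1}$. Using $v_j=\beta v_{j-1}-b_j$, (11) and (9), we find
$$\begin{aligned}
-\langle\nu_{j-1},v_j\rangle&=\varphi_j-\varphi_{j-1}-\beta\langle m_{j-1},v_{j-1}\rangle+\langle m_{j-1},b_j\rangle\\
&\le Y_j-Y_{j-1}+\epsilon_{j-1}+D_j+D_{j-1}+O(\sigma_j^3).
\end{aligned}$$
Furthermore,
$$\frac{Y_j-Y_{j-1}}{\sigma_j^2}=\frac{Y_j}{\sigma_j^2}-\frac{Y_{j-1}}{\sigma_{j-1}^2}-\frac{hY_{j-1}}{\sigma_j^2},\qquad h|Y_{j-1}|\le D_j+D_{j-1}.$$
With $Z_j=G(Q_j)+Y_j/\sigma_j^2$, inequality (15) thus becomes
$$\frac{r_j}{20}\le Z_j-Z_{j-1}+3\bar d+\frac{4(D_j+D_{j-1})}{\sigma_j^2}+O(\sigma_j).\tag{16}$$

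*Step 3: summation.* Stage $j$ uses $r_j+1$ evaluations, and the abandoned runs use finitely many. By (13), (14) and (16),
$$N_J\le4000\,\bar dJ+20\,G(Q_J)+O(1).$$
Apply Lemma 2.1 to the disc that (A2) provides at the point $0$. Then $\|y'\|=O(\sigma_J^2)$. By (13), $\langle\nu_J,z_J\rangle=\langle m_J,z_J\rangle-\varphi_J=O(\sigma_J^2)$, and so
$$\|y'-u_J\|^2-\|z_J-u_J\|^2=\|y'-z_J\|^2+2\langle\nu_J,z_J-y'\rangle=O(\sigma_J^2).$$
Hence $G(Q_J)\le kp\log(1/\sigma_J)+O(1)$. Finally, $J\le(2/h)\log(1/\sigma_J)$ and $\bar d\le3(k+\gamma^2\kappa)$, which gives the bound on $N_J$. ∎

We can now complete the definition of (4). At step $n$, evaluate $Tx_n$ and let Procedure P, with $\mu=1-\rho$, make its next evaluation. Let $C_n$ be the intersection of the sets $H(z,Tz)$ over all points $z$ evaluated so far. When (A3) is not assumed, either choice of $\delta$ may be used, and P is stopped if it meets a polyhedron with empty interior.

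**Theorem 2.2.** *Let $T\in\mathfrak T$, let $f$ be a contraction with constant $\rho$, and let $\{x_n\}$ be generated by (4).*

*(i) If $I-T$ is demiclosed at $0$, $\{\alpha_n\}\subset(0,1]$ and $\sum_n\alpha_n=\infty$, then $x_n\to x^*$ strongly.*

*(ii) If (A2) and (A3) hold and $\{\alpha_n\}\subset[1/2,1]$, then $\|x_n-x^*\|=O(e^{-cn/\Gamma})$ for an absolute constant $c>0$. For $\gamma=\sqrt{k/(k+\kappa)}$ this gives*
$$\|x_n-x^*\|=O\left(\exp\left(-\frac{c'(1-\rho)\,n}{p\,(k+\sqrt{k\kappa})}\right)\right),\tag{17}$$
*where $c'>0$ is also absolute.*

*Proof.* Let $C_\infty=\bigcap_nC_n\supset F$. Every $y\in C_\infty$ lies in $H(x_n,Tx_n)$, so
$$\|Tx_n-y\|^2+\|x_n-Tx_n\|^2\le\|x_n-y\|^2.\tag{18}$$
Thus $\|Sx_n-y\|\le\|x_n-y\|$, and
$$\|x_{n+1}-y\|\le\big(1-\alpha_n(1-\rho)\big)\|x_n-y\|+\alpha_n\|P_{C_n}f(y)-y\|.\tag{19}$$

(i) Let $y$ be the fixed point of the contraction $P_{C_\infty}f$. The sets $C_n$ decrease, so $P_{C_n}f(y)\to P_{C_\infty}f(y)=y$. Then (19) and $\sum_n\alpha_n=\infty$ give $x_n\to y$. By (18), $x_n-Tx_n\to0$, and therefore $y\in F$. Since $F\subset C_\infty$, we have $y=P_Ff(y)=x^*$.

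(ii) Translate again so that $x^*=0$. For large $n$, let $j$ be the last stage completed by step $n$, and let $q=P_{C_n}g$. Since $0\in C_n$, we have $\|q\|^2\le\langle g,q\rangle$. Since $q\in K_j$, Lemma 1.1 (i) and (13) give
$$t\|q\|^2\le\langle\nu_j-m_j,q\rangle\le\epsilon_j+\langle\nu_j,z_j\rangle+\|m_j\|\,\|q\|=O(\sigma_j^2)+O(\sigma_j)\|q\|.$$
So $\|q\|=O(\sigma_j)$. As $n\le N_{j+1}$, Theorem 2.1 shows that $\sigma_j=O(e^{-n/(C\Gamma)})$. Now (19) yields
$$\|x_{n+1}\|\le(1-\mu/2)\|x_n\|+O(e^{-n/(C\Gamma)}).$$
The first assertion follows because $\Gamma\ge1/\mu$. For the stated $\gamma$ we have $\gamma^2\kappa\le k$ and $k/\gamma\le k+\sqrt{k\kappa}$, which gives (17). ∎

**Remark 2.1.** In case (S), neither continuity of $T$ nor an error bound is needed for (ii), and no interior point has to be known. In case (E), the constant of the error bound does not affect the exponent in (17). The choice of $\gamma$ requires $1+\kappa/k$ only up to a constant factor. Taking $\gamma=1$ requires no knowledge of $k$ or $L$, and gives (17) with $k+\kappa$ in place of $k+\sqrt{k\kappa}$.

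**Remark 2.2.** In the variables $z$ and $B=Q^{1/2}$, computing a $\sigma$-projection is a convex log-determinant program with second-order cone constraints. It is posed on the span of the stored normals. We assume that these programs and the projections in (4) are solved exactly.

We next compare (4) with arbitrary methods. A *deterministic method* chooses its next evaluation point, and its approximation $x_n$, as arbitrary functions of the first $n$ values of $T$ that it has received. The proof below uses resisting oracles [15] and several copies of Nesterov's tridiagonal quadratic [16], as in the finite-sum lower bound of [9].

**Theorem 2.3.** *Let $H$ be infinite-dimensional, let $f\equiv u$ with $\|u\|=1$, and let $k\ge1$ and $\kappa\ge0$. For every deterministic method there is $T\in\mathfrak T$, satisfying (A2) and condition (E) with $\tau=1$, such that*
$$\liminf_{n\to\infty}\|x_n-x^*\|^{1/n}\ge\exp\left(-\frac{32}{k+\sqrt{k\kappa}}\right).$$
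*If $\kappa\ge k$, then $T$ can be chosen to satisfy (S) as well, with $F$ defined by $k$ convex quadratic inequalities.*

*Proof.* Let the method also evaluate $T$ at each of its approximations. This doubles the number of evaluations. It is then enough to show that the evaluation points $y_0,y_1,\dots$ satisfy
$$\|y_n-x^*\|\ge c_0\exp\big(-8n/\max\{k,\sqrt{k\kappa}\}\big)\tag{20}$$
for some $c_0>0$.

*Case 1: $\kappa\ge k$.* Put $e_0=-u$ and $\lambda=\kappa/16$. Define $q\in(0,1)$ by $(1-q)^2/q=k/\lambda$. Then
$$\log(1/q)\le q^{-1/2}-q^{1/2}=4\sqrt{k/\kappa}.$$
Let $e_{i,l}$, for $1\le i\le k$ and $l\ge1$, be orthonormal vectors orthogonal to $e_0$, to be chosen below. Put $\bar x=a\sum_{i,l}q^le_{i,l}$, where $a>0$ is fixed so that $\|\bar x\|\le1$. Writing $\xi_{i,0}=a$ and $\xi_{i,l}=\langle x,e_{i,l}\rangle$, define
$$g_i(x)=\frac\lambda2\sum_{l\ge0}(\xi_{i,l}-\xi_{i,l+1})^2-\langle x,e_0\rangle-\frac{\lambda a^2(1-q)}{2(1+q)}.$$
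Let $F=\{x:g_i(x)\le0\ \forall i\}$. We have $g_i(\bar x)=0$, and the equation for $q$ gives
$$\bar x-u+\frac1k\sum_i\nabla g_i(\bar x)=0.$$
Therefore $x^*=\bar x$, and $\|x^*-u\|\le2$.

Let $T$ be the identity on $F$. For $x\notin F$, let
$$Tx=x-g_i(x)\frac{\nabla g_i(x)}{\|\nabla g_i(x)\|^2},$$
where $i$ is the least index maximizing $g_i(x)$. Then $T\in\mathfrak T$ and $\mathrm{Fix}(T)=F$. Adding $se_0$ to $x$ lowers every $g_i$ by $s$, and the gradients are bounded on bounded sets. This proves (S), and (E) with $\tau=1$.

Next, $g_i(y+v)\le g_i(y)+\langle\nabla g_i(y),v\rangle+2\lambda\|v\|^2$. So for $y\in F$, the set $F$ contains the disc with centre $y+8\lambda\sigma^2e_0$, radius $2\sigma$ and $V=\operatorname{span}\{\nabla g_i(y)\}$. Thus (A2) holds with $L=8\lambda=\kappa/2$.

We choose the vectors $e_{i,l}$ while the method runs. Each new vector is taken orthogonal to $e_0$, to the earlier vectors, and to all evaluation points submitted so far. When $y_n$ is submitted, its coordinates along all unchosen vectors are therefore zero. This determines the numbers $g_i(y_n)$ and the maximizing index $i$. The gradient $\nabla g_i(y_n)$ involves at most one unchosen vector, the next one in chain $i$, and we choose it now. We also extend one chain in cyclic order, so that all chains become infinite. All answers agree with the resulting mapping $T$.

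At most $2n$ vectors have been chosen when $y_n$ is submitted, so some chain contains at most $2n/k$ of them. Hence $\|y_n-x^*\|\ge aq^{2n/k+1}$, which gives (20).

*Case 2: $\kappa<k$.* Write $H=\mathbb R^k\times H_1$ and start with the box $B_0=[0,1]^k$. Given $y_n$, divide $B_n$ into three equal parts along coordinate $1+(n\bmod k)$. Let $B_{n+1}$ be an outer part farthest from the $\mathbb R^k$-component of $y_n$. Answer with the projection of $y_n$ onto $B_{n+1}\times H_1$, or repeat the earlier answer if $y_n$ has been submitted before.

The boxes shrink to a point $\xi^*$. Put $F=\{\xi^*\}\times H_1$, and let $T=P_F$ at all points never submitted. With $s_n=3^{-\lfloor n/k\rfloor}$ we have
$$\operatorname{dist}(y_n,B_{n+1}\times H_1)\ge s_n/6,\qquad\operatorname{diam}B_{n+1}\le\sqrt k\,s_n.$$
It follows that $T\in\mathfrak T$, $\mathrm{Fix}(T)=F$ and $\operatorname{dist}(x,F)\le(1+6\sqrt k)\|x-Tx\|$ for all $x$. Condition (A2) holds with $L=0$. Finally, $\|y_n-x^*\|\ge s_n/6$, which gives (20). ∎

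## 3 Deduced results

Call a continuous convex function $\psi:H\to\mathbb R$ *$(k,\ell)$-smooth near $x^*$* if there is $r>0$ with the following property. For each $y\in x^*+r\mathbb B$ there is a subspace $V_y$ with $\dim V_y\le k$ such that
$$\psi(y+v)\le\psi(y)+\tfrac\ell2\|v\|^2\quad\forall v\in r\mathbb B\cap V_y^\perp.$$

A maximum of $k$ convex functions with $\ell$-Lipschitz gradients is an example, with $V_y$ spanned by the gradients at $y$. So is any convex function $\phi\circ\Phi$ in which $\phi:\mathbb R^k\to\mathbb R$ is Lipschitz and $\Phi:H\to\mathbb R^k$ has a Lipschitz derivative. Here $V_y^\perp=\ker\Phi'(y)$, and $\ell$ is the product of the two Lipschitz constants. This includes convex maximum-eigenvalue functions, which need not be piecewise smooth.

**Theorem 3.1.** *Let $f$ be a contraction, and let $U:H\to H$ be quasi-nonexpansive with*
$$\mathrm{Fix}(U)=\{x:Ax\in\Omega,\ \psi(x)\le0\}.$$
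*Here $A:H\to\mathbb R^l$ is bounded and linear, $\Omega$ is closed and convex, and $\psi$ is $(k,\ell)$-smooth near $x^*$. Assume that $A\bar x\in\Omega$ and $\psi(\bar x)<0$ for some $\bar x$. If $l\ge1$, assume also that $T=(I+U)/2$ satisfies (A3). Then Theorem 2.2 (ii) applies to $T$, with $k+l$ in place of $k$ and with any*
$$L>2\ell\,\|\bar x-x^*\|/|\psi(\bar x)|.$$

*Proof.* For $y\in\mathrm{Fix}(U)$, the inequality $\|Ux-y\|\le\|x-y\|$ is equivalent to $y\in H(x,Tx)$. Hence $T\in\mathfrak T$ and $F=\mathrm{Fix}(U)$. If $l=0$, then $\bar x$ is an interior point of $F$, so (S) holds.

For $y\in F$ near $x^*$ and small $\sigma$, put
$$y'=y+\frac{2\ell\sigma^2}{|\psi(\bar x)|}(\bar x-y).$$
Then $Ay'\in\Omega$, $\psi(y')\le-2\ell\sigma^2$ and $\|y'-y\|\le L\sigma^2$. The disc with centre $y'$, radius $2\sigma$ and $V=V_{y'}+\operatorname{ran}A^*$ lies in $F$. This is (A2). ∎

The theorem covers nonexpansive $U$ in particular. The method never evaluates $A$ or $\psi$, and it does not use $\Omega$ or $\bar x$.

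**Theorem 3.2.** *Let $\psi$ be $(k,\ell)$-smooth near $x^*$, and suppose that for some $\lambda>0$,*
$$\psi(x)-\psi(x^*)\ge\lambda\|x-x^*\|^2\quad\text{for all }x\text{ near }x^*.$$
*There is a deterministic method, using only $k,\ell,\lambda$ and values and arbitrary subgradients of $\psi$, with the following property. From any starting point, its approximations are within $\varepsilon\in(0,1)$ of $x^*$ after at most*
$$C\big(k+\sqrt{k\ell/\lambda}\big)\log(1/\varepsilon)+O(1)$$
*evaluations. The constant $C$ is absolute, and the term $O(1)$ does not depend on $\varepsilon$.*

*Proof.* Let $F\subset H\times\mathbb R$ be the epigraph of $\psi$. It satisfies (S). Let $T$ be a subgradient projection for the function $\psi(x)-s$, and put $f(x,s)=(x,s-2/\lambda)$. Then $f$ is nonexpansive, and $z^*=(x^*,\psi(x^*))$ solves (1). For $z=(x,s)\in F$ near $z^*$,
$$\langle z-f(z),z-z^*\rangle=\tfrac2\lambda\big(s-\psi(x^*)\big)\ge\|x-x^*\|^2+\big(s-\psi(x^*)\big)^2.$$
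So (A1) holds with $\mu=1$. The disc with centre $(x,s+2\ell\sigma^2)$, radius $2\sigma$ and $V=V_x\times\mathbb R$ lies in $F$. So (A2) holds in codimension $k+1$, with $L=2\ell$ and $\kappa=4\ell/\lambda$. Apply Theorem 2.1 with $\gamma^2=(k+1)/(k+1+\kappa)$, and output the first component of the latest $z_j$. ∎

**Remark 3.1.** Zhang and Sra [19] obtain $O(k^2(\ell/\lambda)\log(1/\varepsilon))$ evaluations for convex functions with $k$ unknown smooth pieces and quadratic growth. Lin and Zhang [11] give an accelerated method for that class. These results are global, whereas Theorem 3.2 has an additive term depending on the problem and requires a unique minimizer. Maxima of $k$ smooth convex functions belong to both settings. For strongly convex pieces, the classical accelerated method that sees every piece [16, Section 2.3] has a bound of order $k\sqrt{\ell/\lambda}$ gradient evaluations per digit. Davis and Jiang [5] prove local, nearly linear convergence under active-manifold assumptions, without convexity. Theorem 3.2 does not assume an active manifold.

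## 4 A test example

The three iterations can be compared exactly on a small problem. Let
$$H=\mathbb R^3,\qquad F=\{\xi:\xi_1\le0,\ \xi_2\le0\},\qquad f\equiv(1,1,0),\qquad x_0=(0,0,1).$$
Let $T$ project onto the more distant of the two half-spaces, taking the first in case of a tie. Then $T\in\mathfrak T$ and $x^*=0$.

Consider (2) or (3) with any $\{\alpha_n\}\subset(0,1)$. The set $H(x_n,Sx_n)$ restricts at most one of the first two coordinates. So the vector multiplied by $\alpha_n$ has norm at least $1$ and third coordinate $0$. Consequently
$$\alpha_n\le\|x_{n+1}\|+\|x_n\|,\qquad\|x_n\|\ge\prod_{i<n}(1-\alpha_i).$$
If $\sum_n\|x_n\|$ were finite, then $\sum_n\alpha_n$ would be finite and the product would have a positive limit, a contradiction. Thus $\sum_n\|x_n-x^*\|=\infty$ for both methods, and neither converges linearly.

On the other hand, (S) holds, and (A2) holds with $k=2$ and $L=0$. By Theorem 2.2, iteration (4) with $\alpha_n=1/2$ converges linearly.

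**Remark 4.1.** We do not know whether (17) can be attained with a bounded number of stored half-spaces. We also leave open whether Theorem 2.3 remains true for randomized methods, or when $T$ is required to be nonexpansive.
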